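# A Weight-Independent Frank-Wolfe Algorithm for Constrained Multiobjective Optimization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast rates known for multiobjective Frank-Wolfe methods on polytopes rest on strong convexity. We study objectives $g_j(A_jx)+\langle c_j,x\rangle$ in which only the outer functions $g_j$ are strongly convex. With two such objectives, the usual descent methods can already need a number of iterations polynomial in $1/\epsilon$. We give a Frank-Wolfe algorithm that takes any point of any polytope and returns an $\epsilon$-Pareto optimal point dominating it up to $\epsilon$. It uses $\mathcal O(\log^5(1/\epsilon))$ gradient evaluations and ordinary linear minimizations. The constant does not depend on the starting point, and no constraint qualification, strict complementarity or growth condition is assumed. The main step is a method that minimizes every weighted sum of the objectives in polylogarithmically many steps, with a bound independent of the weights and of the linear terms.

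**Keywords:** Multiobjective optimization; Frank-Wolfe method; Non-strongly convex objectives; Hoffman constant; Complexity

## 1. Introduction

Many problems in engineering, statistics and machine learning ask for a compromise between several convex criteria under linear constraints. One usually has a feasible point $x^0$ and wants a Pareto optimal point that is at least as good in every criterion. Gradient-type methods for this task include steepest descent [11], projected gradient [16] and conditional gradient [3].

The conditional gradient, or Frank-Wolfe, method [12] replaces projections by linear minimizations. For one strongly convex objective on a polytope, its away-step and decomposition-invariant variants converge linearly [19, 14, 4, 13]. For several strongly convex objectives, Gonçalves, Gonçalves and Melo [15] obtained a linear rate for an away-step method under an additional condition. Fan and Tang [10] proposed a decomposition-invariant pairwise method in order to remove that condition. These multiobjective methods solve a min-max linear program at each iteration, which is a stronger oracle than linear minimization over the polytope.

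Strong convexity excludes linear costs, and it excludes least squares and logistic losses with rank-deficient data. The test problems of [10] are themselves least squares objectives composed with a linear map. A class that contains all these cases is

$$f_j(x)=g_j(A_jx)+\langle c_j,x\rangle,\qquad g_j\text{ smooth and strongly convex},\qquad j=1,\dots,m. \tag{1}$$

For $m=1$, linear convergence on this class was proved by Luo and Tseng [22] for projected gradient and by Beck and Shtern [5] for away steps.

For $m\ge2$, Chen, Tang and Yang [8] treat mixtures of linear and strongly convex objectives. Tanabe, Fukuda and Yamashita [24, Proposition 4.1(ii) and Theorem 5.4] state a global linear rate for projected gradient on (1) with $c_j=0$, but Example 5.1 below shows that this statement fails. To our knowledge, the remaining first-order guarantees for (1) are those for general convex problems, which are polynomial in $1/\epsilon$. Examples are $\mathcal O(1/\epsilon)$ min-max programs [3] and $\mathcal O(1/\epsilon^2)$ linear minimizations [21].

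Scalarization alone does not help. The weights that lead to a point dominating $x^0$ are unknown and may differ by many orders of magnitude. The constants in [5, 13] depend on the quadratic growth of the weighted sum, and this can vanish as a weight tends to zero.

We prove that polylogarithmic complexity is nevertheless possible on the whole class (1).

- Every weighted sum is minimized to accuracy $\epsilon$ with $\mathcal O(\log^4(1/\epsilon))$ gradients and linear minimizations. The bound depends neither on the weights nor on the $c_j$ (Theorem 4.1). Even for $m=1$, the constant of [5] depends on the linear term.
- From every $x^0$, an $\epsilon$-Pareto optimal point dominating $x^0$ up to $\epsilon$ is found with $\mathcal O(\log^5(1/\epsilon))$ gradients and linear minimizations (Theorem 4.2). The guarantee concerns Pareto optimality and not only weak Pareto optimality.
- A bound of the same order holds for minimizing one objective under upper bounds on the others, without a Slater point (Corollary 4.2).

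The algorithm sees each $f_j$ as a black box and does not use the factorization (1). Its rate is polylogarithmic rather than linear, and its intermediate iterates need not decrease every objective. Its constant involves a Hoffman constant and the pyramidal width, both of which may grow with the dimension $n$. Ellipsoid-type methods reach logarithmic complexity on any convex problem, but they work with $n\times n$ matrices. Our method uses only vector operations in $\mathbb R^n$.

Several ingredients have earlier sources. Lemma 4.1 is a nonlinear, constrained analogue of the bound of Dikin, Stewart [23] and Todd [25] for weighted least squares; see [7] for an iterative method in that setting. The two nested scales recall double scaling for network flows [1]. Accumulated proximal terms come from [2, 20], and cutting planes on a few multipliers are standard [27]. The closest result in spirit is the first-order method of Cole, Hertrich, Tao and Végh [9] for linear programs, whose complexity depends only logarithmically on the costs and right-hand sides. The new device here is to clip the weights in the curvature of the objective while keeping them in its gradient.

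Section 2 fixes notation and assumptions. Section 3 states the algorithms and Section 4 analyzes them. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean, $[m]=\{1,\dots,m\}$, and $\preceq$ is the componentwise order. Let $\mathcal P=\{x\in\mathbb R^n:Gx\le b\}$ be a polytope of diameter $D>0$. Equality constraints are written as pairs of inequalities. The oracle $\mathrm{LMO}(g)$ returns a vertex minimizing $\langle g,\cdot\rangle$ over $\mathcal P$. We consider

$$\min\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t.}\quad x\in\mathcal P .$$

**Assumption 2.1.** Each $f_j$ has the form (1) with $\|A_j\|\le1$ and $g_j$ differentiable. There are $0<\mu\le L$ such that, for all $y,y'\in A_j\mathcal P$,

$$\langle\nabla g_j(y)-\nabla g_j(y'),y-y'\rangle\ge\mu\|y-y'\|^2,\qquad\|\nabla g_j(y)-\nabla g_j(y')\|\le L\|y-y'\| .$$

This assumption holds throughout. The bound on $\|A_j\|$ is a normalization, and $A_j=0$ gives a linear objective. Put $\kappa=L/\mu$. We call the problem *separable* if each $g_j$ is a sum of convex functions of single coordinates. Convex quadratics and logistic losses can be written in this way.

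Let $B_j(x,z)=f_j(x)-f_j(z)-\langle\nabla f_j(z),x-z\rangle$. For $x,z\in\mathcal P$,

$$\frac\mu2\|A_j(x-z)\|^2\le B_j(x,z)\le\frac L2\|A_j(x-z)\|^2,\qquad\|\nabla f_j(x)-\nabla f_j(z)\|\le L\|A_j(x-z)\|. \tag{2}$$

For $\omega\in\mathbb R^m_+$ write $f_\omega=\sum_j\omega_jf_j$, and let $\Sigma=\{\lambda\in\mathbb R^m_+:\sum_j\lambda_j\le1\}$. Suppose that $\psi-f_\omega$ is convex and differentiable and that $y$ minimizes $\psi$ over $\mathcal P$. Then (2) and the optimality condition at $y$ give

$$\psi(x)-\psi(y)\ge\frac\mu2\sum_j\omega_j\|A_j(x-y)\|^2\qquad(x\in\mathcal P). \tag{3}$$

A point $x\in\mathcal P$ is *Pareto optimal* if no $y\in\mathcal P$ has $F(y)\preceq F(x)$ and $F(y)\ne F(x)$. It is *weakly Pareto optimal* if no $y\in\mathcal P$ is strictly better in every objective.

**Definition 2.1.** The *weak gap* [24] and the *efficiency gap* [6] of $x\in\mathcal P$ are

$$u(x)=\max_{y\in\mathcal P}\min_{j\in[m]}[f_j(x)-f_j(y)],\qquad U(x)=\max\Big\{\sum_j[f_j(x)-f_j(y)]:y\in\mathcal P,\ F(y)\preceq F(x)\Big\}.$$

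We call $x$ *$\epsilon$-Pareto optimal* if $U(x)\le\epsilon$.

We have $0\le u\le U$. The gap $u$ vanishes exactly at weakly Pareto optimal points, and $U$ vanishes exactly at Pareto optimal points.

Let $A$ be the matrix obtained by stacking $A_1,\dots,A_m$. A *box* is a product of closed intervals, possibly unbounded.

**Lemma 2.1.** There is $H\ge1$, depending only on $G$ and $A$, with the following property. Let $r,r'\ge0$ and let $\mathcal B$ be a box. If the set $\{d:-r'\le Gd\le r,\ Ad\in\mathcal B\}$ is nonempty, then it contains a point with $\|d\|\le H\operatorname{dist}(0,\mathcal B)$.

*Proof.* Hoffman's theorem [18] gives, for each matrix $M$, a constant $H_M$ such that $\operatorname{dist}(d,\{d':Md'\le h\})\le H_M\|(Md-h)_+\|$ whenever this polyhedron is nonempty. Apply it at $d=0$, where the residual has norm $\operatorname{dist}(0,\mathcal B)$. The matrix $M$ consists of rows of $\pm G$ and $\pm A$, so only finitely many matrices occur. $\square$

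The condition number in our bounds is

$$\chi=\begin{cases}\sqrt m\,\kappa H&\text{for separable problems},\\ (1+\sqrt m\,\kappa H)^m&\text{in general}.\end{cases} \tag{4}$$

Any larger number may be used in its place. Note that $\chi\ge\kappa\ge1$.

We also recall the away-step iteration for a function $\psi$ that is $\mu_\psi$-strongly convex on $\mathcal P$ with $L_\psi$-Lipschitz gradient. The iterate is stored as a convex combination $x=\sum_v\alpha_vv$ of *active* vertices. Put $g=\nabla\psi(x)$ and $v^+=\mathrm{LMO}(g)$, and let $v^-$ maximize $\langle g,\cdot\rangle$ over the active vertices. There are two candidate directions:

- the Frank-Wolfe direction $d=v^+-x$, with $\gamma_{\max}=1$;
- the away direction $d=x-v^-$, with $\gamma_{\max}=\alpha_{v^-}/(1-\alpha_{v^-})$.

Choose the one with smaller $\langle g,d\rangle$, preferring the first in a tie. Move to $x+\gamma d$, where $\gamma=\min\{\gamma_{\max},-\langle g,d\rangle/(L_\psi\|d\|^2)\}$, and $\gamma=0$ if $d=0$. An away step with $\gamma=\gamma_{\max}$ is a *drop step*.

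Let $\Phi\in(0,D]$ be the pyramidal width of the vertex set of $\mathcal P$. Lacoste-Julien and Jaggi [19] proved that

$$\langle g,v^--v^+\rangle^2\ge2\mu_\psi\Phi^2\big(\psi(x)-\min_{\mathcal P}\psi\big). \tag{5}$$

**Lemma 2.2** ([19])**.** No step increases $\psi$. Every step other than a drop step multiplies $\psi(x)-\min_{\mathcal P}\psi$ by at most $1-\mu_\psi\Phi^2/(4L_\psi D^2)$.

*Proof.* By smoothness, a step decreases $\psi$ by at least $-\gamma\langle g,d\rangle/2\ge0$. If $\gamma<\gamma_{\max}$, this is at least $\langle g,d\rangle^2/(2L_\psi D^2)$. The claim then follows from (5) and $-\langle g,d\rangle\ge\frac12\langle g,v^--v^+\rangle$. A Frank-Wolfe step with $\gamma=1$ at least halves the error, by convexity. $\square$

## 3. Algorithms

Fix $\lambda\in\Sigma$. For any anchor $z\in\mathcal P$,

$$f_\lambda(x)-f_\lambda(z)=\langle\nabla f_\lambda(z),x-z\rangle+\sum_j\lambda_jB_j(x,z).$$

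Objectives with large weights force short steps, while objectives with small weights may require long moves. We therefore keep the linear part and clip the weights in the sum at a level $\beta$. The level starts small, which allows long moves, and is doubled until no weight is clipped. Each doubling adds a weak proximal term centered at the current point.

Precisely, cycle $s$ has levels $k=0,\dots,s$ and starts from $x_{-1}=z$. It uses

$$\beta_k=2^{k-s},\qquad\omega_j^k=\min\{\lambda_j,\beta_k\},\qquad\theta=\frac1{(24\chi(s+1))^2},\qquad Q_s=\frac m\theta+2 .$$

The subproblem at level $k$ is to minimize over $\mathcal P$ the function

$$\psi_k(x)=\langle\nabla f_\lambda(z),x-z\rangle+\sum_j\omega_j^kB_j(x,z)+r_k(x),\qquad r_k(x)=\frac{\theta L}2\sum_{i=0}^k\beta_i\|x-x_{i-1}\|^2. \tag{6}$$

Its gradient is

$$\nabla\psi_k(x)=\sum_j\omega^k_j\nabla f_j(x)+\sum_j(\lambda_j-\omega_j^k)\nabla f_j(z)+\nabla r_k(x). \tag{7}$$

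The function $\psi_k$ is $\theta L\beta_k$-strongly convex. Its gradient is Lipschitz with constant $(m+2\theta)L\beta_k$, because $\omega^k_j\le\beta_k$ and $\sum_{i\le k}\beta_i\le2\beta_k$. So its condition number is at most $Q_s$, whatever the weights are.

**Algorithm 1: Frank-Wolfe algorithm with clipped weights**

*Input:* $\lambda\in\Sigma$ and $\epsilon>0$. Put $S=\lceil\log_2(2+3LD^2/\epsilon)\rceil$ and $\tau=1/(144\chi^3)$.

1. Take any $x\in\mathcal P$ and set $z^0=\mathrm{LMO}(\nabla f_\lambda(x))$, with active set $\{z^0\}$.
2. For $s=0,\dots,S-1$:
   - Set $z=x_{-1}=z^s$ and $N_s=\lceil4Q_s(D/\Phi)^2\ln(1/\tau)\rceil$.
   - For $k=0,\dots,s$, run the away-step iteration on $\psi_k$ from $x_{k-1}$, keeping the current active set. Stop after $N_s$ steps that are not drop steps, and call the result $x_k$.
   - Set $z^{s+1}=x_s$.
3. Return $z^S$.

By Lemma 2.2, each level satisfies

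$$\psi_k(x_k)-\min_{\mathcal P}\psi_k\le\tau\Big(\psi_k(x_{k-1})-\min_{\mathcal P}\psi_k\Big). \tag{8}$$

This is the only property of the inner iteration needed for correctness.

The second algorithm finds the weights. Let $\Lambda\subseteq\Sigma$ be a nonempty polytope, let $a\in\mathbb R^m$, and let $R>0$ satisfy $|f_j(x)-a_j|\le R$ for all $j$ and $x\in\mathcal P$. The aim is to minimize

$$\Psi(x)=\max_{\lambda\in\Lambda}\langle\lambda,F(x)-a\rangle .$$

**Algorithm 2: Choice of the weights**

*Input:* $\Lambda$, $a$ and $\xi\in(0,R]$. Put $T=\lceil3m\ln(4R/\xi)\rceil$ and $\Lambda_1=\Lambda$.

1. For $t=1,\dots,T$:
   - Let $\lambda^t$ be the centroid of $\Lambda_t$.
   - Let $y^t$ be the output of Algorithm 1 for $(\lambda^t,\xi/2)$, and put $h^t=F(y^t)-a$.
   - If $\langle\cdot,h^t\rangle$ is constant on $\Lambda$, return $y^t$.
   - Set $\Lambda_{t+1}=\{\lambda\in\Lambda_t:\langle\lambda-\lambda^t,h^t\rangle\ge0\}$.
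2. Find convex coefficients $\alpha_1,\dots,\alpha_T$ minimizing $\max_{\lambda\in\Lambda}\langle\lambda,\sum_t\alpha_th^t\rangle$, and return $\sum_t\alpha_ty^t$.

The centroids and the final linear program involve only vectors in $\mathbb R^m$ and $\mathbb R^T$. For two objectives and the sets $\Lambda$ used below, the loop is bisection.

## 4. Convergence Analysis

We first prove a sensitivity bound that is uniform in the weights. We use it to show that each cycle of Algorithm 1 halves a suitable error, and then pass from weighted sums to Pareto optimal points. One gradient evaluation means computing $\nabla f_1,\dots,\nabla f_m$ at one point.

### 4.1. Uniform Sensitivity

**Lemma 4.1.** Let $\omega\in\mathbb R^m_+$ and $p,p'\in\mathbb R^n$. Suppose that $x$ minimizes $f_\omega+\langle p,\cdot\rangle$ and $y$ minimizes $f_\omega+\langle p',\cdot\rangle$ over $\mathcal P$. Then

$$L\sum_j\omega_j\|A_j(y-x)\|\le\chi\|p-p'\| .$$

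*Proof.* Put $e=y-x$, $t_j=\|A_je\|$ and $w_j=\omega_j(\nabla g_j(A_jy)-\nabla g_j(A_jx))$. By Assumption 2.1,

$$\langle w_j,A_je\rangle\ge\mu\omega_jt_j^2,\qquad\mu\omega_jt_j\le\|w_j\|\le L\omega_jt_j .$$

Call $d$ an *exchange direction* if $x+d\in\mathcal P$ and $y-d\in\mathcal P$. This means $-(b-Gy)\le Gd\le b-Gx$, which is a system of the form in Lemma 2.1. The vector $e$ is an exchange direction.

For any exchange direction, optimality gives $\langle\nabla f_\omega(x)+p,d\rangle\ge0$ and $\langle\nabla f_\omega(y)+p',d\rangle\le0$. Subtracting cancels the vectors $c_j$ and leaves

$$\sum_j\langle w_j,A_jd\rangle\le\|p-p'\|\,\|d\|. \tag{9}$$

*General case.* Renumber the objectives so that $t_1\le\dots\le t_m$. Put $W_i=\|p-p'\|+L\sum_{j\ge i}\omega_jt_j$ for $1\le i\le m+1$.

Fix $i$ with $t_i>0$. Apply Lemma 2.1 to the box that fixes the blocks $j\le i$ at $A_je$ and leaves the others free. We obtain an exchange direction $d$ with $A_jd=A_je$ for $j\le i$ and $\|d\|\le\sqrt m\,Ht_i$.

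In (9), the terms with $j<i$ are nonnegative, the term $j=i$ is at least $\mu\omega_it_i^2$, and each term with $j>i$ is at least $-L\omega_jt_j\|d\|$. Hence $\mu\omega_it_i^2\le\sqrt m\,Ht_iW_{i+1}$, which gives

$$W_i=W_{i+1}+L\omega_it_i\le(1+\sqrt m\,\kappa H)W_{i+1}.$$

This also holds when $t_i=0$. Therefore $W_1\le(1+\sqrt m\,\kappa H)^m\|p-p'\|$.

*Separable case.* Stack the $w_j$ into a vector $w$, with coordinates $w_{(l)}$. Derivatives of univariate convex functions are nondecreasing. So whenever $w_{(l)}\ne0$, the coordinate $(Ae)_{(l)}$ is nonzero and has the same sign. For small $t>0$, the vector $Ae$ therefore lies in the box

$$\mathcal B=\{\zeta:\ \zeta_{(l)}\ge tw_{(l)}\text{ if }w_{(l)}>0,\quad\zeta_{(l)}\le tw_{(l)}\text{ if }w_{(l)}<0\}.$$

Its distance from the origin is $t\|w\|$. Lemma 2.1 gives an exchange direction with $\langle w,Ad\rangle\ge t\|w\|^2$ and $\|d\|\le Ht\|w\|$. By (9), $\|w\|\le H\|p-p'\|$. Finally, $L\sum_j\omega_jt_j\le\kappa\sum_j\|w_j\|\le\kappa\sqrt m\,\|w\|$. $\square$

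### 4.2. Weight-Independent Convergence

We measure the error of a point by the size of a linear perturbation that makes it nearly optimal.

**Definition 4.1.** A point $z\in\mathcal P$ is *$\delta$-accurate* if there is $q$ with $\|q\|\le\delta$ and

$$f_\lambda(z)+\langle q,z\rangle\le\min_{x\in\mathcal P}\{f_\lambda(x)+\langle q,x\rangle\}+\frac{\delta^2}{2\kappa L}.$$

**Lemma 4.2.** Let $z$ be $\delta$-accurate with perturbation $q$, where $\delta\le LD$. Let $\hat z$ minimize $f_\lambda+\langle q,\cdot\rangle$ over $\mathcal P$. Then

$$L\sum_j\lambda_j\|A_j(z-\hat z)\|\le\delta, \tag{10}$$

$$\max_{y\in\mathcal P}\langle\nabla f_\lambda(z),z-y\rangle\le3\delta D. \tag{11}$$

*Proof.* By (3), $\sum_j\lambda_j\|A_j(z-\hat z)\|^2\le\delta^2/(\kappa L\mu)=\delta^2/L^2$. Since $\sum_j\lambda_j\le1$, the Cauchy-Schwarz inequality gives (10).

Put $\hat g=\nabla f_\lambda(\hat z)+q$. By (2) and (10), $\|\nabla f_\lambda(z)-\hat g\|\le2\delta$. Convexity gives $\langle\hat g,z-\hat z\rangle\le\delta^2/(2\kappa L)\le\delta D$. Optimality gives $\langle\hat g,\hat z-y\rangle\le0$ for $y\in\mathcal P$. Together these prove (11). $\square$

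The next lemma is the core of the paper.

**Lemma 4.3.** Let $\delta=2^{-s}LD$. If $z^s$ is $\delta$-accurate and every level of cycle $s$ satisfies (8), then $z^{s+1}$ is $\delta/2$-accurate.

*Proof.* Write $z=z^s$ and take $q,\hat z$ as in Lemma 4.2. Let $y_k$ be the exact minimizer of $\psi_k$ over $\mathcal P$. Put

$$\psi_{-1}(x)=\langle\nabla f_\lambda(z),x-z\rangle,\qquad E_k=\frac{18\chi^2\delta^2}{L\beta_k}.$$

The clipped weights are nondecreasing in $k$, and $B_j\ge0$. So on $\mathcal P$,

$$\psi_k(x)\ge\psi_{k-1}(x)+\frac{\theta L\beta_k}2\|x-x_{k-1}\|^2\qquad(0\le k\le s). \tag{12}$$

We prove by induction on $k$ that

$$\psi_k(x_{k-1})-\min_{\mathcal P}\psi_{k-1}\le E_k. \tag{13}$$

For $k=0$ we have $\psi_0(z)=0$, so the left side is at most $3\delta D$ by (11). Since $\beta_0=\delta/(LD)$, the right side is $18\chi^2\delta D$. Assume now that (13) holds at levels $0,\dots,k$.

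*Step 1: the proximal terms have a small gradient.* Let $i\le k$. Both $x_i$ and $y_i$ have $\psi_i$-value at most $\psi_i(x_{i-1})$. By (12) and (13), both lie within distance

$$\rho_i=\sqrt{\frac{2E_i}{\theta L\beta_i}}=\frac{6\chi\delta}{\sqrt\theta\,L\beta_i}$$

of $x_{i-1}$. These radii halve at each level, so $\|y_k-x_{i-1}\|\le\rho_i+\dots+\rho_k\le2\rho_i$. Consequently

$$\|\nabla r_k(y_k)\|\le\theta L\sum_{i=0}^k2\beta_i\rho_i=12(k+1)\sqrt\theta\,\chi\delta\le\frac\delta2. \tag{14}$$

*Step 2: the subproblem is solved accurately.* By (12), $\min_{\mathcal P}\psi_k\ge\min_{\mathcal P}\psi_{k-1}$. Thus (8), (13) and $\chi\ge\kappa$ give

$$\psi_k(x_k)-\psi_k(y_k)\le\tau E_k\le\frac{\delta^2}{8\kappa L\beta_k}. \tag{15}$$

*Step 3: comparison with the anchor.* Define

$$p=\sum_j(\lambda_j-\omega_j^k)\nabla f_j(\hat z)+q,\qquad p'=\sum_j(\lambda_j-\omega_j^k)\nabla f_j(z)+\nabla r_k(y_k).$$

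The gradient of $f_{\omega^k}+\langle p,\cdot\rangle$ at $\hat z$ is $\nabla f_\lambda(\hat z)+q$. Hence $\hat z$ minimizes this convex function over $\mathcal P$. In the same way, (7) shows that $y_k$ minimizes $f_{\omega^k}+\langle p',\cdot\rangle$.

By (2), (10) and (14), $\|p-p'\|\le\delta+\delta+\delta/2$. Lemma 4.1 and (10) now give

$$L\sum_j\omega_j^k\|A_j(y_k-z)\|\le\frac52\chi\delta+\delta\le\frac72\chi\delta. \tag{16}$$

*Step 4: doubling the level costs little.* Suppose $k<s$ and let $J=\{j:\lambda_j>\beta_k\}$. For $j\in J$ we have $\omega^k_j=\beta_k$ and $0\le\omega_j^{k+1}-\omega_j^k\le\beta_k$. The other weights do not change.

Write $|d|_J=(\sum_{j\in J}\|A_jd\|^2)^{1/2}$. By (16), $|y_k-z|_J\le7\chi\delta/(2L\beta_k)$. By (3) and (15), $|x_k-y_k|_J\le\delta/(2L\beta_k)$. Hence $|x_k-z|_J\le4\chi\delta/(L\beta_k)$.

The new proximal term vanishes at $x_k$. So (2) gives

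$$\psi_{k+1}(x_k)-\psi_k(x_k)=\sum_{j\in J}(\omega_j^{k+1}-\omega_j^k)B_j(x_k,z)\le\frac{L\beta_k}2|x_k-z|_J^2\le\frac{8\chi^2\delta^2}{L\beta_k}.$$

Adding (15), we obtain $\psi_{k+1}(x_k)-\min_{\mathcal P}\psi_k\le9\chi^2\delta^2/(L\beta_k)=E_{k+1}$. This completes the induction. In particular, (14) and (15) hold for $k=s$.

*Step 5: the last level.* Since $\beta_s=1$, no weight is clipped, and $\psi_s=f_\lambda-f_\lambda(z)+r_s$. Put $q'=\nabla r_s(y_s)$. Then $\|q'\|\le\delta/2$ by (14), and $y_s$ minimizes $f_\lambda+\langle q',\cdot\rangle$ over $\mathcal P$. By convexity of $r_s$ and (15),

$$f_\lambda(x_s)-f_\lambda(y_s)+\langle q',x_s-y_s\rangle\le\psi_s(x_s)-\psi_s(y_s)\le\frac{(\delta/2)^2}{2\kappa L}.$$

So $z^{s+1}=x_s$ is $\delta/2$-accurate. $\square$

**Theorem 4.1.** For every $\lambda\in\Sigma$ and $\epsilon>0$, the output $z$ of Algorithm 1 satisfies

$$f_\lambda(z)-\min_{\mathcal P}f_\lambda\le\max_{y\in\mathcal P}\langle\nabla f_\lambda(z),z-y\rangle\le\epsilon .$$

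The number of gradient evaluations and LMO calls is

$$\mathcal O\Big(m\chi^2\log(2\chi)\,\frac{D^2}{\Phi^2}\,\log^4\Big(2+\frac{LD^2}\epsilon\Big)\Big),$$

with an absolute implied constant. This bound does not depend on $\lambda$ or on $c_1,\dots,c_m$.

*Proof.* Let $x$ be the point chosen in line 1, and put $q=\nabla f_\lambda(x)-\nabla f_\lambda(z^0)$. Then $\|q\|\le LD$. The gradient of $f_\lambda+\langle q,\cdot\rangle$ at $z^0$ is $\nabla f_\lambda(x)$, so $z^0$ minimizes this function over $\mathcal P$. Thus $z^0$ is $LD$-accurate.

By Lemma 4.3, $z^S$ is $2^{-S}LD$-accurate. Then (11) bounds the maximum in the statement by $3\cdot2^{-S}LD^2\le\epsilon$. The first inequality follows from convexity.

The run starts with one active vertex. A Frank-Wolfe step adds at most one vertex, and a drop step removes one. So at most half of all steps are drop steps, and there are at most $2\sum_{s<S}(s+1)N_s$ steps in total. Each uses one gradient evaluation and one LMO call. The bound follows from $N_s=\mathcal O\big(m\chi^2(s+1)^2(D/\Phi)^2\log(2\chi)\big)$. $\square$

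When projections are available, the pyramidal width disappears.

**Corollary 4.1.** The same accuracy is reached with $\mathcal O\big(\sqrt m\,\chi\log(2\chi)\log^3(2+LD^2/\epsilon)\big)$ gradient evaluations and projections onto $\mathcal P$, and one LMO call.

*Proof.* Use the accelerated projected gradient method in a form that evaluates gradients only in $\mathcal P$ [26]. After $N$ steps from $x$, its error on $\psi_k$ is $\mathcal O(L_\psi\|x-y_k\|^2/N^2)$. By strong convexity, it halves the error in $\mathcal O(\sqrt{Q_s})$ steps. Restarting gives (8) in $\mathcal O(\sqrt{Q_s}\log(1/\tau))$ steps. Sum over levels and cycles. $\square$

**Remark 4.1.** The constants $\chi$ and $\Phi$ need not be known. One may use a common guess for $\chi$ and $D/\Phi$, test the certificate in Theorem 4.1 with one LMO call, and double the guess if the test fails.

**Remark 4.2.** For nonseparable problems, $\chi$ is exponential in $m$. This can be avoided if the $A_j$ are available. By (2), the model

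$$M_z(x)=f_\lambda(z)+\langle\nabla f_\lambda(z),x-z\rangle+\frac L2\sum_j\lambda_j\|A_j(x-z)\|^2$$

majorizes $f_\lambda$. If $x^*$ minimizes $f_\lambda$ over $\mathcal P$, then (2) also gives

$$M_z\big(z+(x^*-z)/\kappa\big)\le f_\lambda(z)-\big(f_\lambda(z)-f_\lambda(x^*)\big)/\kappa .$$

Starting from $z^0$, it therefore suffices to minimize $\mathcal O(\kappa S)$ successive models to accuracy $\epsilon/(2\kappa)$ to obtain an $\epsilon$-minimizer of $f_\lambda$. Each model is separable with $\chi=\sqrt m\,H$. The total cost is polynomial in $m,\kappa,H,D/\Phi$ and $S$.

### 4.3. Pareto Optimal Points

**Lemma 4.4.** The output $x$ of Algorithm 2 satisfies $\Psi(x)\le\min_{\mathcal P}\Psi+\xi$.

*Proof.* Write $\Psi^*=\min_{\mathcal P}\Psi$. By Theorem 4.1,

$$\langle\lambda^t,h^t\rangle\le\min_{y\in\mathcal P}\langle\lambda^t,F(y)-a\rangle+\xi/2\le\Psi^*+\xi/2. \tag{17}$$

If the algorithm returns inside the loop, then $\Psi(y^t)=\langle\lambda^t,h^t\rangle$ and we are done.

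Otherwise put $\nu=\xi/(4R)$ and measure volume in the affine hull of $\Lambda$. By Grünbaum's theorem [17], a cut through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^3<1/e$, we get $\operatorname{vol}\Lambda_{T+1}<\nu^m\operatorname{vol}\Lambda$.

Fix $\lambda\in\Lambda$. The set $(1-\nu)\lambda+\nu\Lambda$ lies in $\Lambda$ and has volume at least $\nu^m\operatorname{vol}\Lambda$. So one of its points $\lambda'$ was removed at some step $t$, which means $\langle\lambda',h^t\rangle<\langle\lambda^t,h^t\rangle$. Also $|\langle\lambda-\lambda',h^t\rangle|\le2\nu R=\xi/2$. With (17), this gives $\min_t\langle\lambda,h^t\rangle\le\Psi^*+\xi$.

By convexity of the $f_j$ and the minimax theorem,

$$\Psi(x)\le\max_{\lambda\in\Lambda}\Big\langle\lambda,\sum_t\alpha_th^t\Big\rangle=\max_{\lambda\in\Lambda}\min_t\langle\lambda,h^t\rangle\le\Psi^*+\xi .\qquad\square$$

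Small weights cost nothing in Theorem 4.1. We can therefore force every weight to be slightly positive, which yields Pareto optimality rather than weak Pareto optimality.

**Theorem 4.2.** Let $R\ge\max_j(\max_{\mathcal P}f_j-\min_{\mathcal P}f_j)$, let $0<\epsilon\le R$, and let $x^0\in\mathcal P$ be arbitrary. Run Algorithm 2 with

$$a=F(x^0),\qquad\sigma=\frac\epsilon{4mR},\qquad\Lambda=\Big\{\lambda:\sum_j\lambda_j=1,\ \lambda_j\ge\sigma\ \forall j\Big\},\qquad\xi=\sigma\epsilon .$$

Its output $x\in\mathcal P$ has the following properties.

1. $f_j(x)\le f_j(x^0)-u(x^0)+\epsilon$ for all $j$. In particular, $F(x)\preceq F(x^0)$ whenever $u(x^0)\ge\epsilon$.
2. $U(x)\le\epsilon$.
3. There is a Pareto optimal point $x^*$ with $F(x^*)\preceq F(x)$ and $\|x-x^*\|\le C\sqrt\epsilon$, where $C$ depends only on the problem data and not on $x^0$ or $\epsilon$.

The number of function evaluations, gradient evaluations and LMO calls is

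$$\mathcal O\Big(m^2\chi^2\log(2\chi)\,\frac{D^2}{\Phi^2}\,\log^5\frac{2m(R+LD^2)}\epsilon\Big), \tag{18}$$

with an absolute implied constant.

*Proof.* Algorithm 1 is called at most $T$ times, with accuracy $\epsilon^2/(8mR)$. Theorem 4.1 gives (18).

Let $M(y)=\max_j[f_j(y)-a_j]$, so that $\min_{\mathcal P}M=-u(x^0)$. For our choice of $\Lambda$,

$$\Psi(y)=(1-m\sigma)M(y)+\sigma\sum_j[f_j(y)-a_j].$$

Since $2m\sigma R=\epsilon/2$, we have $M-\epsilon/2\le\Psi\le M$ on $\mathcal P$. By Lemma 4.4, $M(x)\le-u(x^0)+\xi+\epsilon/2$. As $\xi\le\epsilon/4$, this proves (1) of the statement.

If $y\in\mathcal P$ and $F(y)\preceq F(x)$, then $M(y)\le M(x)$. Hence

$$\sigma\sum_j[f_j(x)-f_j(y)]\le\Psi(x)-\Psi(y)\le\xi=\sigma\epsilon,$$

which proves the second property.

For the third, let $y$ attain $U=U(x)$. Then $y$ is Pareto optimal. The midpoint $\bar y=(x+y)/2$ satisfies

$$f_j(\bar y)\le\tfrac12\big(f_j(x)+f_j(y)\big)-\tfrac\mu8\|A_j(x-y)\|^2\le f_j(x).$$

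So $\bar y$ is admissible in the definition of $U$, and $U\ge U/2+\frac\mu8\sum_j\|A_j(x-y)\|^2$. Thus $\|A(x-y)\|\le2\sqrt{U/\mu}$.

Next, $0\le f_j(x)-f_j(y)\le U$, each $g_j$ is Lipschitz on $A_j\mathcal P$, and $U(\cdot)$ is bounded on $\mathcal P$. Therefore $|\langle c_j,x-y\rangle|\le C'\sqrt U$, with $C'$ depending only on the problem data. Apply Hoffman's theorem at $x$ to the polyhedron

$$\{y'\in\mathcal P:\ Ay'=Ay,\ \langle c_j,y'\rangle=\langle c_j,y\rangle\ \forall j\},$$

whose matrix does not depend on $y$. It contains a point $x^*$ with $\|x-x^*\|\le C\sqrt U\le C\sqrt\epsilon$. Since $F(x^*)=F(y)$, this point is Pareto optimal and $F(x^*)\preceq F(x)$. $\square$

**Corollary 4.2.** Let $m\ge2$ and suppose that the problem

$$f^*=\min\{f_1(x):x\in\mathcal P,\ f_j(x)\le a_j\ (j\ge2)\}$$

is feasible. Choose $a_1$ and $R$ with $|f_j-a_j|\le R$ on $\mathcal P$ for all $j$, and let $0<\epsilon\le R$. Within the bound (18), Algorithm 2 finds $x\in\mathcal P$ with $f_1(x)\le f^*+\epsilon$ and $f_j(x)\le a_j+\epsilon$ for $j\ge2$.

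*Proof.* Take $\sigma=\epsilon/(8R)$, $\xi=\sigma\epsilon$ and $\Lambda=\{\lambda\in\Sigma:\lambda_1=\sigma\}$. Let $V(x)=\max_{j\ge2}(f_j(x)-a_j)_+$. Then $\Psi=\sigma(f_1-a_1)+(1-\sigma)V$. Comparing the output with an optimal solution, Lemma 4.4 gives

$$\sigma f_1(x)+(1-\sigma)V(x)\le\sigma f^*+\sigma\epsilon .$$

Hence $f_1(x)\le f^*+\epsilon$ and $V(x)\le\sigma(2R+\epsilon)/(1-\sigma)\le\epsilon$. $\square$

## 5. Examples

We report no numerical experiments. Instead, we compare the bounds with earlier methods on two examples. The first shows that Theorem 4.2 cannot be obtained from a better analysis of the usual descent methods.

**Example 5.1.** Let $\mathcal P=[0,1]^2$, $f_1(x)=x_1^2$ and $f_2(x)=(x_1-1)^2+x_2^2$. This is a separable problem of the form (1), with $\kappa=1$ and $c_1=c_2=0$. Consider any feasible method that satisfies, for some fixed $\gamma>0$,

$$f_j(x^{i+1})\le f_j(x^i)-\gamma\|x^{i+1}-x^i\|^2\qquad(j=1,2).$$

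This covers the projected gradient method of [24]. It also covers Frank-Wolfe, away and pairwise descent steps whose length minimizes the quadratic upper bound on the feasible segment, as in the analysis of [10].

Fix an integer $k\ge\gamma/4$, put $t=\sqrt{\gamma/(4k)}$, and start at $x^0=(1-\sqrt{1-t^2},\,t)$. Then $f_1(x^0)\le t^4$ and $f_2(x^0)=1$. By the Cauchy-Schwarz inequality,

$$\|x^k-x^0\|^2\le kf_1(x^0)/\gamma\le t^2/4 .$$

So $x=x^k$ has $x_2\ge t/2$. Moreover, $f_2(x)\le1$ gives $x_1\ge x_2^2/2$. The point $y=(x_1-x_2^2/4,\,0)$ is therefore feasible, and

$$f_1(x)-f_1(y)\ge x_1x_2^2/4\ge x_2^4/8,\qquad f_2(x)-f_2(y)\ge x_2^2/2\ge x_2^4/8 .$$

Hence $U(x^k)\ge u(x^k)\ge t^4/128=\gamma^2/(2048k^2)$.

On this one problem, every such method needs $\Omega(\epsilon^{-1/2})$ iterations from its worst starting point. Theorem 4.2 gives $\mathcal O(\log^5(1/\epsilon))$ from all starting points.

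The example also contradicts the global linear rate that would follow from [24, Proposition 4.1(ii)]. The proof there replaces $m$ different projections, one for each objective, by a single point.

**Example 5.2.** Independence of the linear terms matters already for $m=1$. Consider a feasible linear program $\min\{\langle c,x\rangle:x\in\mathcal P,\ Ax=y\}$ with $\|A\|\le1$. Put

$$f(x)=\langle c,x\rangle+\frac L2\|Ax-y\|^2,\qquad L=\frac{2(\|c\|D+\epsilon)}{\epsilon^2}.$$

An $\epsilon$-minimizer of $f$ over $\mathcal P$ has cost at most $\epsilon$ above the optimum of the linear program, and it satisfies $\|Ax-y\|\le\epsilon$. Here $\kappa=1$ and $\chi=H$, and the large penalty $L$ enters only through a logarithm. By Corollary 4.1, such a point is found with one LMO call and

$$\mathcal O\big(H\log(2H)\log^3(2+LD^2/\epsilon)\big)$$

matrix-vector products and projections onto $\mathcal P$. As in [9], the dependence on the cost vector is logarithmic. The bound in [9] is polynomial in the dimension and in a circuit imbalance measure. The present bound has no explicit dimension factor and is nearly linear in $H$.

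## 6. Conclusion

Strong convexity is not needed for fast multiobjective optimization over a polytope. For objectives of the form (1), gradients and ordinary linear minimizations suffice to reach an $\epsilon$-Pareto optimal point that dominates any given point up to $\epsilon$, in polylogarithmically many steps. The reason is that a weighted sum, however unbalanced, reduces to $\mathcal O(\log^2(1/\epsilon))$ strongly convex problems whose conditioning does not depend on the weights.

We have not optimized the numerical constants or the powers of the logarithm. We leave open whether a Frank-Wolfe method can attain a single logarithm uniformly over the weights and starting points.
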